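# Strong Coordination over Imperfectly Known Channels: When Is Separation Sufficient?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strong coordination of two agents over a noisy channel whose transition probabilities are known only to within a small relative tolerance, and we let the tolerance vanish after the block length has grown. If the deviations may depend on the transmitted codeword and on the common randomness, we determine the capacity region for every finite target distribution and every finite channel of positive capacity. It is the region of separate coordination and channel coding with randomness extraction. If the deviations are fixed in advance, joint coding can keep part of its advantage. We determine this part when the target is a doubly symmetric binary source, the nominal channel is binary symmetric with the same crossover probability $p\in(0,1/2)$, and there is asymptotically one channel use per action. The least rate of common randomness is $0$ for an exactly known channel and the binary entropy $h(p)$ for separation. Under uncertainty it is exactly $h(p)/2$, even if the only unknown is a constant crossover probability.

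## I. Introduction

Agents whose actions must follow a prescribed joint law need both communication and randomness. In *strong* coordination [3], the whole sequence of actions must be close in total variation to an i.i.d. sequence. For a noiseless link, Cuff [4] found the tradeoff between communication and common randomness, and Vellambi, Kliewer and Bloch [5] accounted for local randomness at every node. With unlimited common randomness, a noisy channel is worth exactly its capacity [6].

With limited common randomness a noisy channel can be worth more, because its noise can supply part of the randomness of the actions. Haddadpour et al. [7] gave a hybrid coding inner bound and an outer bound for this problem. Failures of separation in related problems appear in [8], [9]. Obead, Kliewer and Vellambi [1] proposed a joint scheme and a separate scheme with randomness extraction, and asked whether separation is sufficient. Their later paper [2] determines the capacity region when the channel or the target is deterministic.

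These works assume that the channel law is known exactly. Under that assumption separation is not sufficient in general: if the channel equals the target, uncoded transmission needs no randomness at all. However, an error of order $n^{-1/2}$ in the channel law already spoils uncoded coordination of $n$ actions. In this work we ask which gains of joint coding survive a small error in the channel model, and we obtain two results.

The first concerns *informed* deviations, which may depend on the codeword and the common randomness. Theorem 1 shows that, in the limit of vanishing tolerance, the separate scheme of [1], extended to general channels, is optimal. This gives a single-letter region for channel uses, common randomness and both local randomness rates, for all finite targets and all finite channels of positive capacity.

The second concerns deviations that are fixed in advance. We take the binary example of [1] at the point where the nominal channel matches the target. Theorem 2 shows that exactly half of the saving in common randomness survives. An optimal code sends half of the actions uncoded, and uses the noise seen on the coded half to estimate the channel. The converse applies to all codes.

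To our knowledge, neither uncertainty model has been treated before for this problem. The converse of Theorem 2 builds on two earlier ideas. Berg et al. [10] used the Friedgut–Kalai–Naor theorem [11] to show that very accurate simulations of a binary source without communication are essentially signed permutations. We need a structure result that allows $o(n)$ slack and an arbitrary digital layer. We also use the difficulty of estimating a Hamming distance with little communication, established by Chakrabarti and Regev [13] and by Hadar et al. [14].

Sections II and III give the notation and the model. Section IV proves the separation theorem. Section V constructs the joint scheme, Section VI proves its optimality, and Section VII compares the models.

## II. Notation

All alphabets are finite, logarithms are natural, and $h(\cdot)$ is the binary entropy function. We write $[n]=\{1,\dots,n\}$ and $[x]^+=\max(x,0)$. The total variation distance $\|P-Q\|_{TV}$ is the largest difference in the probability of an event. The divergence $\mathbb D$ between conditional laws is averaged over the conditioning variables. Hamming distance is $d_H$, and $x_{\mathcal S}$ is the restriction of $x$ to $\mathcal S$.

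Binary symbols take values in $\{\pm1\}$. The channel BSC($p$) flips its input with probability $p$, and DSBS($p$) is the joint law of a uniform input and its output.

## III. Problem Definition

Fix a target $Q_{XY}$ and a nominal channel $W(b|a)$ of capacity $C>0$. Node $X$ observes $X^n\sim Q_X^{\otimes n}$. The common randomness $J$ and the local randomness $M_1,M_2$ are uniform on finite sets, and are independent of each other and of $X^n$. A code consists of maps
$$A^m=f(X^n,J,M_1),\qquad Y^n=g(B^m,J,M_2).$$
Its four rates are $m/n$, $H(J)/n$, $H(M_1)/n$ and $H(M_2)/n$.

For $0<\epsilon<1$, let $\mathcal W_\epsilon$ be the set of channels $W'$ with
$$(1-\epsilon)W(b|a)\le W'(b|a)\le(1+\epsilon)W(b|a)\quad\text{for all }a,b.$$
A *state sequence* $(W_1,\dots,W_m)\in\mathcal W_\epsilon^m$, unknown to both nodes, produces $B^m$ with law $\prod_iW_i(b_i|A_i)$. We consider three models.

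- *Constant:* $W_1=\dots=W_m$ is fixed in advance.
- *Oblivious:* the sequence is arbitrary but fixed in advance.
- *Informed:* the sequence is any function of $(A^m,J)$.

The informed model describes a disturbance that knows the codeword when the common randomness is public. If there is no common randomness, it is the usual arbitrarily varying channel with codeword-dependent states.

The *error* of a code is the supremum of $\|P_{X^nY^n}-Q_{XY}^{\otimes n}\|_{TV}$ over the state sequences allowed by the model. A nonnegative tuple $(\lambda,R_o,\rho_1,\rho_2)$ is *achievable* if for every $\delta>0$ there are an $\epsilon>0$ and a sequence of codes with $n\to\infty$ such that the rates exceed the tuple by at most $\delta$ and the error tends to zero.

In every model, conditionally on $(X^n,J,M_1)$,
$$\mathbb P[B^m=b^m]\le(1+\epsilon)^m\,W^{\otimes m}(b^m|A^m).\tag{1}$$
Thus an event that is exponentially unlikely under $W$ remains so when $\epsilon$ is small.

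## IV. Separate Coordination-Channel Coding under Informed States

Fix $\epsilon>0$ and a sequence of codes with $m=O(n)$ and error $e_n\to0$ in the informed model. Unless a state sequence is specified, probabilities refer to the nominal channel. We show that the conditional marginals of the actions at Node $Y$ form a nearly decodable message.

### A. Insensitivity constraint

Let $\phi_{t,y}(b^m,j)=\mathbb P[Y_t=y\mid B^m=b^m,J=j]$. For fixed $(a^m,j)$, take the orthogonal decomposition $\phi_{t,y}=\sum_{\mathcal S\subseteq[m]}\phi^{\mathcal S}_{t,y}$ under the product law $W^{\otimes m}(\cdot|a^m)$ [15, Ch. 8]. The term $\phi^{\mathcal S}_{t,y}$ depends only on $b_{\mathcal S}$ and has mean zero in each of these coordinates. Put
$$\omega_d=\frac1n\sum_{t,y}\sum_{|\mathcal S|=d}\mathbb E\big[(\phi_{t,y}^{\mathcal S})^2\big].$$
Since $\sum_y\phi_{t,y}^2\le1$, we have $\sum_d\omega_d\le1$.

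**Lemma 1 (Insensitivity constraint).** *For each fixed $d\ge1$, $\omega_d\to0$ as $n\to\infty$.*

*Proof.* Let $\theta$ be $\epsilon$ times the least positive entry of $W$. Given $a^m$ and a word $z^m$ in the support of $W^{\otimes m}(\cdot|a^m)$, define $W_i$ by changing one row of $W$:
$$W_i(b|a_i)=(1-\theta)W(b|a_i)+\theta\,\mathbb 1(b=z_i).$$
These channels belong to $\mathcal W_\epsilon$.

Fix $y$. For $s\in\{\pm1\}^n$, let $L_s=n^{-1/2}\sum_ts_t\mathbb 1(Y_t=y)$, and let $L_s^K$ be $L_s$ clipped to $[-K,K]$. Let $F_s(a^m,j,z^m)$ and $F_s^K(a^m,j,z^m)$ be their expectations given $(a^m,j)$ under the states above.

An informed state sequence can choose $z^m$ to maximize $F^K_s$, or to minimize it. In both cases $\mathbb E L_s^K$ is within $2Ke_n$ of its value under the target. Hence
$$\mathbb E\Big[\max_{z^m}F^K_s-\min_{z^m}F_s^K\Big]\le4Ke_n.$$

Now draw $z^m$ from $W^{\otimes m}(\cdot|A^m)$, and draw $s$ uniformly and independently. The last bound gives $\mathbb E\operatorname{Var}(F_s^K|A^m,J,s)\le8K^2e_n$. Also,
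$$\mathbb E(F_s-F_s^K)^2\le\mathbb E(L_s-L_s^K)^2\le\mathbb EL_s^4/K^2\le3/K^2.$$
Letting $n\to\infty$ and then $K\to\infty$ gives $\mathbb E\operatorname{Var}(F_s|A^m,J,s)\to0$.

On the other hand,
$$F_s=n^{-1/2}\sum_ts_t\sum_{\mathcal S}\theta^{|\mathcal S|}\phi^{\mathcal S}_{t,y}(z^m,j).$$
By orthogonality, the expected variances sum over $y$ to $\sum_{d\ge1}\theta^{2d}\omega_d$. ∎

### B. Decodability constraint

Let $\mu_t$ be the conditional law of $Y_t$ given $(A^m,J)$.

**Lemma 2 (Decodability constraint).** *There are numbers $\gamma_n\to0$ and finite-valued functions $V_1,\dots,V_n$ of $(A^m,J)$ such that $V_t$ determines every entry of $\mu_t$ to within $\gamma_n$, and*
$$H(V^n|B^m,J)=o(n).$$

*Proof.* Let $\mathcal T\subseteq[m]$ contain each index with probability $\eta$, independently of everything else. Define
$$\nu_t(y)=\mathbb E[\phi_{t,y}(B^m,J)\mid A^m,J,\mathcal T,B_{\mathcal T^c}].$$
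Since the channel is memoryless, $\nu_t$ is a function of $(J,\mathcal T,A_{\mathcal T},B_{\mathcal T^c})$. This conditional expectation retains exactly the terms with $\mathcal S\cap\mathcal T=\emptyset$, so
$$\frac1n\sum_t\mathbb E\|\nu_t-\mu_t\|_2^2=\sum_{d\ge1}(1-\eta)^d\omega_d.$$
By Lemma 1, this tends to zero for each fixed $\eta>0$, and hence also for some sequence $\eta=\eta_n\to0$. Choose positive $\gamma_n\to0$ with $\frac1n\sum_t\mathbb E\|\nu_t-\mu_t\|_1\le\gamma_n^2$.

For a shift $u\in[0,1)$, put $V_t=(\lfloor\mu_t(y)/\gamma_n+u\rfloor)_y$, and define $V_t'$ from $\nu_t$ in the same way. For a uniform shift, $V_t\neq V_t'$ with probability at most $\|\nu_t-\mu_t\|_1/\gamma_n$. We can therefore fix $u$ with $\sum_t\mathbb P[V_t\ne V_t']\le n\gamma_n$.

Each $V_t$ takes at most $(2+1/\gamma_n)^{|\mathcal Y|}$ values, so Fano's inequality gives $H(V^n|V'^n)=o(n)$. Finally,
$$H(V^n|B^m,J)=H(V^n|B^m,J,\mathcal T)\le H(V^n|V'^n)+\eta_nm\log|\mathcal A|=o(n).\qquad∎$$

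### C. Capacity region

**Theorem 1.** *Let $Q_{XY}$ be a finite target and $W$ a finite channel of positive capacity. A tuple $(\lambda,R_o,\rho_1,\rho_2)$ is achievable in the informed model if and only if there are $(A,B)\sim P_AW$ and a Markov chain $X-U-Y$, with $(X,Y)\sim Q_{XY}$ and $|\mathcal U|\le|\mathcal X||\mathcal Y|+1$, such that*
$$\lambda I(A;B)\ge I(X;U),\tag{2a}$$
$$R_o+\min\{\rho_1,\ \lambda I(A;B)-I(X;U)\}\ \ge\ I(Y;U|X)+\big[H(Y|U)-\rho_2-\lambda H(B|A)\big]^+.\tag{2b}$$

*Proof of the converse.* Let $P_A$ be the average marginal of the channel inputs. Let $t$ be an independent uniform index, and put
$$U_n=(V_t,t),\qquad a=H(X_t|U_n),\qquad b=H(Y_t|U_n).$$
Then $H(X^n|V^n)\le na$ and $H(Y^n|V^n)\le nb$. Since $e_n\to0$, we have $H(X^nY^n)=nH(XY)+o(n)$. Lemma 2 gives
$$H(V^n|J)\le I(A^m;B^m|J)+o(n)\le mI(A;B)+o(n).$$
Consequently, up to terms $o(n)$,
$$\begin{aligned}
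n(H(X)-a)&\le I(X^n;V^n|J)\le mI(A;B),\\
n(H(XY)-a-b)&\le I(X^nY^n;V^n)\le H(J)+mI(A;B),\\
n(H(Y|X)-b)&\le H(V^n|X^n)\le H(J)+H(M_1),\\
n(H(XY)-a)&\le H(V^nY^n)\le H(J)+H(M_2)+mH(B),\\
nH(Y|X)&\le H(J)+H(M_1)+H(M_2)+mH(B|A).
\end{aligned}\tag{3}$$
The fourth line uses $H(V^nY^n)\ge I(X^n;V^n)+H(Y^n|X^n)$ on the left and Lemma 2 on the right.

The law of $Y_t$ given $(X^n,A^m,J)$ is $\mu_t$. Hence $P_{Y_t|X_tU_n}$ and $P_{Y_t|U_n}$ differ entrywise by at most $\gamma_n$, and
$$Q_n:=\mathbb E\big[P_{X_t|U_n}\times P_{Y_t|U_n}\big]\to Q_{XY}.$$
The point $(Q_n,a,b)$ lies in the convex hull of the compact connected set of all points $(P\times P',H(P),H(P'))$. Pass to a subsequence on which this point and $P_A$ converge. By the Fenchel–Carathéodory theorem, the limit is $(Q_{XY},H(X|U),H(Y|U))$ for a chain $X-U-Y$ of the stated size.

Divide (3) by $n$, take this limit, and then let $\delta\to0$ using the same compactness. The first line becomes (2a). The other four are the inequalities obtained by expanding the minimum and the positive part in (2b).

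*Proof of achievability.* We follow the separate scheme of [1] and use three known results.

1. Over a noiseless link, strong coordination is achievable whenever the message rate exceeds $I(X;U)$, the common randomness rate exceeds $I(Y;U|X)$, the local rate at Node $X$ is positive, and the local rate at Node $Y$ exceeds $H(Y|U)$ [4], [5], [1, Thm. 2].
2. At every rate below $I(A;B)$, there are constant-composition codes for $W$, with composition tending to $P_A$, whose maximal error probability is exponentially small [16, Ch. 10].
3. There is a function of an $O(n)$-bit input and an independent uniform $O(\log n)$-bit seed that turns every input of min-entropy at least $r$ bits into $r-O(\log n)$ bits within $1/n$ of uniform [17, Ch. 6].

Replace $P_A$ by $(\lambda P_A+\delta P^*)/(\lambda+\delta)$, where $P^*$ achieves capacity, and replace $\lambda$ by $\lambda+\delta$. This increases $\lambda I(A;B)$ by at least $\delta C$ and does not decrease $\lambda H(B|A)$. After adding $\delta$ to the other rates, we have strict slack in every requirement below.

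Let $r_1$ be the minimum in (2b) for the original tuple. Node $X$ uses the channel code to send the coordination message together with $nr_1$ nats of $M_1$. By (1), decoding is reliable for small $\epsilon$. The nodes then share randomness of rate $R_o+r_1$. A part of rate $I(Y;U|X)$ serves as common randomness, and the rest serves as local randomness at Node $Y$.

Fix $\delta'>0$. For each codeword $a^m$, the event
$$W^{\otimes m}(B^m|a^m)>e^{-m(H(B|A)-\delta')}$$
is exponentially unlikely under $W$. By (1), for small $\epsilon$ and all informed states, the law of $B^m$ given $(X^n,J,M_1)$ is within $o(1)$ of a law of min-entropy at least $m(H(B|A)-2\delta')$.

Node $Y$ applies the extractor with a seed taken from $M_2$. The output is asymptotically uniform and independent of $(X^n,J,M_1)$ and of the rest of $M_2$. By (2b), Node $Y$ now has enough local randomness when $\delta'$ is small. ∎

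*Remark.* For $\lambda=1$ and an additive-noise channel, (2) is the closure of the inner bound in [1, Thm. 2] after its internal rates are eliminated. For $R_o=0$ and unlimited local randomness, Theorem 1 says that the least achievable $\lambda$ is Wyner's common information $\min_{X-U-Y}I(XY;U)$ divided by $C$.

## V. Joint Coordination-Channel Coding under Oblivious States

From now on, $0<p<1/2$ and $W$ is BSC($p$). We write $h_p=h(p)$, so that $C=\log2-h_p$.

The number of disagreements between $X^n$ and $Y^n$ must have variance close to $np(1-p)$. In the scheme below, the uncoded half uses half of this variance. The coded half has a fixed number of disagreements, which leaves the remaining variance for the error in estimating the channel.

**Lemma 3.** *For the target DSBS($p$), the tuple $(1,h_p/2,0,0)$ is achievable in the oblivious model.*

*Proof.* Fix a small $\delta>0$, and take $\epsilon$ sufficiently small in terms of $p$ and $\delta$. Put
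$$k=\lfloor(\tfrac12-\delta)n\rfloor,\qquad \ell=\lfloor\delta n\rfloor,\qquad n'=n-k-\ell,\qquad w=\lfloor pn'\rfloor,$$
$$m'=\lceil(\tfrac12+\tfrac\delta C)n\rceil,\qquad m=k+m'.$$

*Construction.* Choose $\lceil n'2^{n'}/\binom{n'}w\rceil$ words such that every word of length $n'$ is at distance exactly $w$ from one of them. A random choice fails with probability at most $2^{n'}e^{-n'}<1$.

Node $X$ sends its first $k$ actions uncoded. It describes the next $n'$ actions by a chosen word at distance $w$, and describes the last $\ell$ exactly. The description has $n(C/2+\delta\log2)+o(n)$ nats and is sent by a channel code of length $m'$. By (1), decoding fails with exponentially small probability, which we ignore.

After decoding, Node $Y$ computes the fraction $\hat q$ of flips among these $m'$ symbols. It outputs the $k$ received symbols, the chosen word, and the last $\ell$ actions with the first $F$ of them flipped. Here $\Gamma$ is standard normal,
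$$F=\lfloor np-w-k\hat q\rfloor+\lfloor\sigma(\hat q)\Gamma\rfloor,\qquad\sigma(q)^2=\Big[np(1-p)-\frac{km}{m'}q(1-q)\Big]^+,$$
and $F$ is clipped to $[0,\ell]$.

For now, let the nodes share a random object $\Theta$ consisting of $\Gamma$ and two independent uniform signed permutations. Node $X$ applies one to the actions before encoding and the other to the channel input. Node $Y$ undoes both.

*Induced distribution.* The first signed permutation makes the disagreement pattern independent of $X^n$ and uniform given its weight. The second makes the effective channel noise independent of the encoded word and uniform given its weight $qm$. With probability tending to one, $|q-p|\le2\epsilon$. Condition on such a value of $q$.

The number $N$ of flips in the uncoded part is hypergeometric, and
$$N-k\hat q=\frac m{m'}(N-kq)$$
is asymptotically normal with mean zero and variance $\frac{km}{m'}q(1-q)$. Since $km/m'\le(1-2\delta)n$, the ratio $\sigma(q)^2/n$ is bounded away from zero. Since
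$$np-w-k\hat q=p\ell+k(p-\hat q)+O(1),$$
clipping has vanishing probability. Replacing $\sigma(\hat q)$ by $\sigma(q)$ changes the law by $o(1)$ in total variation, because their ratio tends to one in probability.

After this replacement, the number of disagreements is $\lfloor N_0+\sigma(q)\Gamma\rfloor$. The integer $N_0=np+(N-k\hat q)+O(1)$ is independent of $\Gamma$. Along any subsequence on which $q$ converges, the density of $(N_0+\sigma(q)\Gamma-np)/\sqrt n$ converges pointwise to the centered normal density of variance $p(1-p)$.

By Scheffé's lemma and the local limit theorem for the binomial law, the number of disagreements is within $o(1)$ of $\mathrm{Bin}(n,p)$ in total variation. Thus, if $P_\theta(\cdot|x)$ is the output law for $\Theta=\theta$,
$$\big\|\mathbb EP_\Theta(\cdot|x)-W^{\otimes n}(\cdot|x)\big\|_{TV}\to0\tag{4}$$
uniformly in $x$ and in the state sequence.

*Common randomness rate.* We combine soft covering [4] with Ahlswede's elimination technique [18]. Draw $L=\lceil e^{n(h_p/2+2\delta)}\rceil$ independent copies $\Theta_1,\dots,\Theta_L$, and let $J$ select one.

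Fix $x$ and the states. Let $P'_\theta$ be the restriction of $P_\theta(\cdot|x)$ to those $y$ that satisfy $d_H(x,y)\le np+n^{2/3}$ and have at least $(p-2\epsilon)k$ disagreements in the uncoded part. The expected discarded mass is $o(1)$.

Given $(x,\theta)$, the word $y$ determines the noise in the uncoded part, so $P'_\theta(y)\le e^{-k(h_p-\delta)}$. All the $P_\theta'$ are supported on one set of size $e^{nh_p+o(n)}$. By Cauchy–Schwarz,
$$\mathbb E\Big\|\frac1L\sum_lP'_{\Theta_l}-\mathbb EP'_\Theta\Big\|_1\le\sum_y\sqrt{\frac{e^{-k(h_p-\delta)}\,\mathbb EP'_\Theta(y)}L}\le\sqrt{\frac{e^{nh_p-k(h_p-\delta)+o(n)}}L}\to0.$$
Together with (4), this shows that the expected total variation error tends to zero, uniformly in the state sequence.

Changing one $\Theta_l$ changes this error by at most $1/L$. By McDiarmid's inequality, the error exceeds its mean by $1/n$ with probability at most $e^{-2L/n^2}$. The set $\mathcal W_\epsilon$ has four extreme points, so one choice of $\Theta_1,\dots,\Theta_L$ works for all $4^m$ sequences of extreme points. Every other oblivious sequence induces a mixture of these laws. The resulting code uses no local randomness, and $\delta$ is arbitrary. ∎

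## VI. Optimality of the Joint Scheme

Consider a sequence of codes, with arbitrary randomness rates, that satisfies the following condition.

**(H)** We have $m\le n+o(n)$. Over BSC($p$), the law of $(X^n,Y^n)$ is within $o(1)$ in total variation of $n$ copies of DSBS($p_n$), where $p_n\to p$.

In this section $X,A,B,Y$ denote whole vectors, $W(\cdot|\zeta)$ denotes the product channel, and $\tau=1-2p$. *Information measures, conditional laws and functional dependences are understood given $J$.*

For vectors of length $O(n)$ over a fixed alphabet, or for subsets of such an index set, $\xi\approx\xi'$ means $\mathbb Ed_H(\xi,\xi')=o(n)$. This implies $H(\xi|\xi')=o(n)$. For a binary vector $\zeta$, put
$$\mathsf v(\zeta|\,\cdot\,)=\frac1{1-\tau^2}\sum_j\mathbb E\operatorname{Var}(\zeta_j|\,\cdot\,).$$

Condition (H) gives $\mathbb E\langle X,Y\rangle=\tau n+o(n)$. Since $X-A-B-Y$ is a Markov chain,
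$$\mathbb D(P_{X|BY}\|W(\cdot|Y))=nh_p-H(X|B)+o(n),$$
$$I(A;B|X)\le mC-n\log2+H(X|B).$$
Both left sides are nonnegative, and the right sides sum to $(m-n)C+o(n)$. Therefore $m=n+o(n)$ and
$$\mathbb D(P_{X|BY}\|W(\cdot|Y))=o(n),\quad I(A;B|X)=o(n),\quad H(X|B)=nh_p+o(n).\tag{5}$$

### A. Variance constraints

Let $\eta_0=1-\sqrt{(1+\tau^2)/2}$. For $0\le\eta\le\eta_0$, put $\tau_\eta=\tau/(1-\eta)<1$. We can realize $W$ as follows. A *hidden set* $T$ contains each coordinate independently with probability $\eta$. On $T$ the output is uniform and independent of the input. Off $T$ the channel is binary symmetric with correlation $\tau_\eta$. Define
$$\Psi(\eta)=h_p-\eta\log2-(1-\eta)\,h\Big(\frac{1-\tau_\eta}2\Big),\qquad d_0=-\tfrac12\log(1-\tau^2).$$
The number $d_0$ is the divergence of a fair bit from a bit of mean $\tau$.

**Lemma 4.** *Let $\xi$ be the output of this channel for the input $\zeta$, and let $V$ be a function of $\zeta$. Then*
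$$I(\zeta;T|\xi,V)\le\Psi(\eta)\,\mathsf v(\zeta|\xi,V).$$
*Moreover, $\Psi(\eta)/\eta\to d_0$ as $\eta\to0$.*

*Proof.* Given $(\zeta,\xi)$, the indicators $T_j$ are independent, and the law of $T_j$ depends only on $\zeta_j\xi_j$. Hence the left side is at most $\sum_jI(\zeta_j;T_j|\xi,V)$.

Fix $j$ and condition on $V$ and the other coordinates of $\xi$. Let $u$ be the conditional mean of $\zeta_j$. Bayes' rule gives
$$v:=\frac{\mathbb E\operatorname{Var}(\zeta_j|\xi_j)}{1-\tau^2}=\frac{1-u^2}{1-\tau^2u^2}\in[0,1].$$
Put $\Phi(x)=\log2-h((1-x)/2)$ and $\psi(s)=(1-s)[\Phi(\tau_s)-\Phi(\tau_su)]$. Then $I(\zeta_j;T_j|\xi_j)=\psi(\eta)-\psi(0)$. Since $x\Phi'(x)-\Phi(x)=-\frac12\log(1-x^2)$,
$$2\psi'(s)=\log\frac{1-\tau_s^2u^2}{1-\tau_s^2}=\log(1+g_sv)-\log(1-\tau^2v),\qquad g_s=\frac{\tau_s^2-\tau^2}{1-\tau_s^2}.$$

For $s\le\eta_0$ we have $0\le g_s\le\tau^2$, so this expression is convex in $v$. It vanishes at $v=0$, and is therefore at most $v$ times its value at $v=1$. At $v=1$, that is at $u=0$, we have $\psi(\eta)-\psi(0)=\Psi(\eta)$ and $\psi'(0)=d_0$. Integrating over $s$, averaging and summing over $j$ completes the proof. ∎

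The next lemma will be applied once in each direction of the code.

**Lemma 5 (Variance constraint).** *Let $\mathsf L=(\xi,\alpha)$ and $\mathsf R=(\beta,\zeta)$ consist of binary vectors of length $O(n)$. Suppose that*
$$P_{\xi|\mathsf R}=W(\cdot|\zeta),\qquad I(\alpha;\mathsf R|\xi)=o(n),\qquad\mathbb D(P_{\beta|\mathsf L}\|W(\cdot|\alpha))=o(n).$$
*Let $w_i$ be the least mean squared error, given $\mathsf R$, in approximating $\alpha_i$ by an affine function of $\xi$. Then*
$$\mathsf v(\alpha|\mathsf R)+\sum_i\mathbb Ew_i\le\mathsf v(\zeta|\mathsf L)+o(n).$$

*Proof.* Fix a small $\eta>0$. Adjoin the hidden set $T$ of the channel $\zeta\to\xi$, conditionally independent of $\alpha$ given $(\xi,\mathsf R)$. Let $\xi'$ be $\xi$ with its signs reversed on $T$. Draw $\alpha'$ from $P_{\alpha|\xi\mathsf R}(\cdot|\xi',\mathsf R)$ with fresh randomness, and put $\mathsf L'=(\xi',\alpha')$. Given $\mathsf R$, the pair $(\mathsf L,\mathsf L')$ is exchangeable. We bound $I(\mathsf R;\mathsf L'|\mathsf L)$ from both sides.

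*Upper bound.* The chain rule gives
$$I(\mathsf R;\mathsf L\mathsf L')\le I(\mathsf R;\xi)+I(\zeta;T|\xi)+2I(\mathsf R;\alpha|\xi).$$
Thus $I(\mathsf R;\mathsf L'|\mathsf L)\le I(\zeta;T|\xi)+o(n)$.

We now reveal a few coordinates of $\zeta$, as in [20]. Put $\Delta=1+I(\zeta;\alpha|\xi)=o(n)$. Starting from $\mathcal P=\emptyset$, add an index $j$ to $\mathcal P$ as long as one exists with $I(\zeta_j;\alpha|\xi,\zeta_{\mathcal P})>\sqrt{\Delta/n}$. By the chain rule, this stops after at most $\sqrt{\Delta n}$ steps.

For $V=\zeta_{\mathcal P}$ we have $H(V)=o(n)$, and Pinsker's inequality gives
$$\mathsf v(\zeta|\xi,V)\le\mathsf v(\zeta|\mathsf L,V)+o(n)\le\mathsf v(\zeta|\mathsf L)+o(n).$$
Since $I(\zeta;T|\xi)\le H(V)+I(\zeta;T|\xi,V)$, Lemma 4 yields
$$I(\mathsf R;\mathsf L'|\mathsf L)\le\Psi(\eta)\,\mathsf v(\zeta|\mathsf L)+o(n).\tag{6}$$

*Lower bound.* By exchangeability, $\alpha_i\beta_i$ is a fair bit on the event $\alpha_i\ne\alpha_i'$. Divergence from a product law is superadditive and convex. Together with the third hypothesis, this gives
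$$I(\mathsf R;\mathsf L'|\mathsf L)+o(n)\ge\mathbb D(P_{\beta|\mathsf L\mathsf L'}\|W(\cdot|\alpha))\ge d_0\sum_i\mathbb P[\alpha_i\ne\alpha_i'].\tag{7}$$

Given $\mathsf R$, the pairs $(\xi_j,\xi_j')$ are independent, with correlation coefficient $\varrho=1-2\eta/(1-\tau^2)\ge0$. Let $c_0$ and $c_1$ be the Fourier weights of $\mathbb E[\alpha_i|\xi,\mathsf R]$ in degrees zero and one. Then $w_i=1-c_0-c_1$ and $\mathbb E[\alpha_i\alpha_i'|\mathsf R]\le c_0+\varrho c_1+\varrho^2w_i$. It follows that
$$\mathbb P[\alpha_i\neq\alpha_i'|\mathsf R]\ge\frac\eta{1-\tau^2}\big(\operatorname{Var}(\alpha_i|\mathsf R)+\varrho w_i\big).\tag{8}$$
Combine (6)–(8) and divide by $d_0\eta n$. Letting $n\to\infty$ and then $\eta\to0$ proves the lemma. ∎

### B. Structure of the code

We use the biased Friedgut–Kalai–Naor theorem in the form of [12]. If a $\pm1$-valued function of i.i.d. biased bits is within $L^2$ distance $r$ of an affine function, then it is within $L^2$ distance $8\sqrt r$ of a function of one coordinate.

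This has the following consequence. Suppose a random sign $\alpha_i$ has mean squared distance $w\le1$ from an affine function of $\xi\sim W(\cdot|\zeta)$, with $\zeta$ fixed. Then, except with probability $65\sqrt w$, it equals a fixed *elementary* function of $\xi$, meaning a constant sign or $\pm\xi_j$. Indeed, the sign of the affine function differs from $\alpha_i$ with probability at most $w$, and is within $L^2$ distance $\sqrt w$ of that function. Apply the theorem to this sign and take signs once more.

**Lemma 6 (Structure).** *Under (H), there are a set $\mathcal D\subseteq[n]$, a map $\pi:\mathcal D\to[m]$ and signs $s_1,\dots,s_n$, all functions of $A$, such that the following hold with $k=\mathbb E|\mathcal D|$.*

1. *$Y\approx Y^\circ$, where $Y_j^\circ=s_jB_{\pi(j)}$ for $j\in\mathcal D$ and $Y_j^\circ=s_j$ otherwise.*
2. *$\mathsf v(A|B)=k+o(n)$.*
3. *$H(\mathcal D|B,Y)=o(n)$ and $\mathbb E\sum_{j\in\mathcal D}X_jY_j=\tau k+o(n)$.*
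4. *The expected number of $j\in\mathcal D$ with $X_j\ne s_jA_{\pi(j)}$ is $o(n)$.*

*Proof.* Marton's inequality [19] couples a law $P$ on $\{\pm1\}^n$ to a product law $P'$ with expected Hamming distance at most $\sqrt{n\mathbb D(P\|P')/2}$. By (5), we can therefore adjoin $\bar X\approx X$ with $P_{\bar X|BY}=W(\cdot|Y)$.

Apply Lemma 5 with $(\xi,\alpha,\beta,\zeta)=(B,Y,X,A)$, and again with $(\bar X,A,B,Y)$. In the first case the hypotheses follow from the Markov chain and (5). In the second case they follow from
$$I(A;BY|\bar X)\le I(A;B|X)+H(X|\bar X)+H(\bar X|X)=o(n),$$
$$\mathbb D(P_{B|\bar XA}\|W(\cdot|A))=I(B;\bar X|A)\le H(\bar X|X)=o(n).$$
Write $w_j^Y$ and $w_i^A$ for the two families of approximation errors. Since conditioning reduces $\mathsf v$, we obtain
$$\mathsf v(Y|A)+\sum_j\mathbb Ew_j^Y\le\mathsf v(A|B)+o(n),\qquad\mathsf v(A|B)+\sum_i\mathbb Ew_i^A\le\mathsf v(Y|A)+o(n).$$
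Hence both sums are $o(n)$, and $\mathsf v(Y|A)=\mathsf v(A|B)+o(n)$.

The consequence of [12] stated above now gives claim 1. It also gives claim 2, because $\mathsf v(Y^\circ|A)=k$.

In the same way, $A\approx A^\circ$, where each $A_i^\circ$ is an elementary function of $\bar X$ selected by $(B,Y)$. The expected number of nonconstant ones is $k+o(n)$. Let $\mathcal K$ be the set of coordinates of $\bar X$ that they use. Then $\mathcal K$ is a function of $(B,Y)$, and $\mathbb E|\mathcal K|\le k+o(n)$. We show that $\mathcal D\approx\mathcal K$.

Let $x_j^*=\mathbb E[X_j|A]=\mathbb E[X_j|A,B,Y]$. From $(A,B,Y)$ one can recover $\bar X_{\mathcal K}$, and hence $X_{\mathcal K}$, with $o(n)$ expected errors. Therefore
$$\mathbb E\sum_{j\in\mathcal K}(1-|x_j^*|)=o(n).\tag{9}$$
The coordinates of $\bar X$ are independent given $(B,Y)$, so
$$I(\bar X_{\mathcal K^c};A|B,Y)\le H(A|B,Y,\bar X_{\mathcal K})=o(n).$$
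Using this independence again, together with Pinsker's inequality and $\bar X\approx X$, we get
$$\mathbb E\sum_{j\notin\mathcal K}|x_j^*-\tau Y_j|=o(n).\tag{10}$$

The set $\mathcal K^*=\{j:|x_j^*|>(1+\tau)/2\}$ is a function of $A$. By (9) and (10), $\mathcal K^*\approx\mathcal K$, and $Y_j=\operatorname{sgn}x_j^*$ off $\mathcal K^*$ up to $o(n)$ expected errors. For $j\in\mathcal D$, however, $Y_j^\circ$ differs from any function of $A$ with conditional probability at least $p$. Thus $\mathbb E|\mathcal D\setminus\mathcal K^*|=o(n)$. Comparing expected sizes gives $\mathcal D\approx\mathcal K$.

Claim 3 follows, since $\mathbb E\sum_{j\in\mathcal K}\bar X_jY_j=\tau\mathbb E|\mathcal K|$. Finally,
$$\tau\,\mathbb E\sum_{j\in\mathcal D}X_js_jA_{\pi(j)}=\mathbb E\sum_{j\in\mathcal D}X_jY_j^\circ=\tau k+o(n),$$
which proves claim 4. ∎

### C. Independence constraint

We next show that the total noise on the uncoded positions cannot be predicted from
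$$G=\langle X,Y\rangle-\langle A,B\rangle.$$
We use a variance form of the gap-Hamming phenomenon [13], [14]. Its proof exposes the two vectors in opposite orders, as in the Csiszár sum identity.

**Lemma 7.** *If $\alpha,\beta\in\{\pm1\}^r$ are independent random vectors, then*
$$\operatorname{Var}\langle\alpha,\beta\rangle\ge r-2\big(2r\log2-H(\alpha)-H(\beta)\big).$$

*Proof.* Put $a_i=\alpha_i-\mathbb E[\alpha_i|\alpha_{<i}]$ and $b_i=\beta_i-\mathbb E[\beta_i|\beta_{>i}]$. The products $a_ib_i$ are centered and mutually orthogonal. Moreover,
$$\mathbb E[\alpha_l\beta_la_ib_i]=\mathbb E[\alpha_la_i]\,\mathbb E[\beta_lb_i]$$
vanishes for $l\ne i$, and equals $\mathbb E(a_ib_i)^2$ for $l=i$. Bessel's inequality gives
$$\operatorname{Var}\langle\alpha,\beta\rangle\ge\sum_i\mathbb Ea_i^2\,\mathbb Eb_i^2\ge r-\sum_i(1-\mathbb Ea_i^2)-\sum_i(1-\mathbb Eb_i^2).$$
By Pinsker's inequality, $1-\mathbb Ea_i^2\le2(\log2-H(\alpha_i|\alpha_{<i}))$, and likewise for $b_i$. Summing completes the proof. ∎

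Let $Z_i=A_iB_i$ be the channel noise, and let $\mathcal I=\pi(\mathcal D)$.

**Lemma 8 (Independence constraint).** *Under (H), $\mathbb E|\mathcal I|=k+o(n)$. Uniformly over functions $\varphi$ with $|\varphi|\le1$,*
$$\mathbb E\Big[\varphi(G)\sum_{i\in\mathcal I}(Z_i-\tau)\Big]=o(\sqrt n).$$

*Proof.* Take $\eta=\eta_0$. Let $T$ be the hidden set of the channel $A\to B$, and put $\Omega=(T,B_{T^c})$. Given $\Omega$, the pairs $(X,A)$ and $(B_T,Y)$ are independent, and $B_T$ is uniform.

*Step 1: $\Omega$ nearly determines the uncoded positions in $T$.* Write $Y^\circ=\Lambda(B_T)$, where $\Lambda$ is a vector of elementary functions selected by $(A,\Omega)$. Let $\Lambda^*$ be a vector of elementary functions, selected by $\Omega$ alone, that minimizes $\mathbb E[d_H(Y,\Lambda^*(B_T))|\Omega]$.

By conditional independence, $\Lambda^*$ does at least as well as $\Lambda$, so $\Lambda^*(B_T)\approx Y$. Distinct elementary functions of $B_T$ disagree with probability at least $1/2$. Hence $\Lambda_j\neq\Lambda_j^*$ for only $o(n)$ indices in expectation.

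Define
$$\mathcal G=\{j\in\pi^{-1}(T):\Lambda_j=\Lambda_j^*,\ X_j=s_jA_{\pi(j)}\},\qquad\mathcal H=\pi(\mathcal G).$$
These sets are functions of $(X,A,\Omega)$. By Lemma 6,
$$\mathcal G\approx\pi^{-1}(T)\approx\{j:\Lambda_j^*\text{ is nonconstant}\},\qquad\mathcal H\approx T\cap\mathcal I.$$
In particular, $H(\mathcal G|\Omega)=o(n)$. For $j\in\mathcal G$, both $\pi(j)$ and $s_j$ can be read from $\Lambda_j^*$. Thus $(\Omega,\mathcal G)$ determines $\mathcal H$, and $(\Omega,\mathcal G,A_{\mathcal H})$ determines $X_{\mathcal G}$.

*Step 2: $A_{\mathcal H}$ has nearly full entropy.* By (5) and Lemmas 4 and 6,
$$H(X|\Omega)=H(X|B,T)\ge H(X|B)-I(A;T|B)\ge nh_p-\Psi(\eta)k-o(n).$$

For an upper bound, use $H(X|\Omega)=H(X|\Omega,B,Y)$. Revealing $\mathcal D$ and $\mathcal G$ then costs $o(n)$. Up to $o(n)$ terms, the set $\mathcal D^c$ has expected size $n-k$, and $X_jY_j$ has average $\tau$ on it. Likewise, $\mathcal D\setminus\mathcal G\approx\pi^{-1}(T^c)$ has expected size $(1-\eta)k$. On this set $X_jY_j=Z_{\pi(j)}$ up to $o(n)$ expected errors, so the average is $\tau_\eta$.

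Bounding the entropy on each of these two sets by the cross-entropy with the corresponding binary symmetric channel gives
$$H(X|\Omega)\le(n-k)h_p+(1-\eta)k\,h\Big(\frac{1-\tau_\eta}2\Big)+H(A_{\mathcal H}|\Omega,\mathcal G)+o(n).$$
The two bounds and the definition of $\Psi$ yield
$$H(A_{\mathcal H}|\Omega,\mathcal G)\ge\eta k\log2-o(n).\tag{11}$$
Since $\mathbb E|\mathcal H|\le\mathbb E|\mathcal G|\le\eta k$, both expectations equal $\eta k+o(n)$. As $\mathbb E|T\cap\mathcal I|=\eta\mathbb E|\mathcal I|$, the first assertion follows.

*Step 3: $G$ can be computed while revealing little about $\mathcal H$'s symbols.* Let $\mathcal G'\subseteq\mathcal G$ contain the least preimage of each element of $\mathcal H$. By Step 2, $\mathcal G'\approx\mathcal G$. Put
$$\hat Y_j=\begin{cases}\Lambda_j^*(B_T),&j\in\mathcal G',\\ \Lambda_j^*(1,\dots,1),&j\notin\mathcal G'.\end{cases}$$
Then $\hat Y\approx Y$, so $H(Y-\hat Y)=o(n)$.

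Let $\Xi=\sum_{i\in\mathcal H}A_iB_i$. By construction, $\sum_{j\in\mathcal G'}X_j\hat Y_j=\Xi$. This term cancels in $G$, leaving
$$G=\langle X,Y-\hat Y\rangle+\sum_{j\notin\mathcal G'}X_j\hat Y_j-\sum_{i\notin\mathcal H}A_iB_i.$$

Starting from $\Omega$, reveal $\mathcal G$, then $(B_{T\setminus\mathcal H},Y-\hat Y)$, and then $G$. Call the whole record $\Pi$. Each item is a function of the earlier items and of just one of the pairs $(X,A)$ and $(B_T,Y)$. The two pairs therefore remain conditionally independent at every stage.

In particular, the second item does not reduce the entropy of $A_{\mathcal H}$. Given $(\Omega,\mathcal G,B_{T\setminus\mathcal H})$, the vector $B_{\mathcal H}$ is uniform. Since $H(G)=O(\log n)$, (11) shows that both $H(A_{\mathcal H}|\Pi)$ and $H(B_{\mathcal H}|\Pi)$ are at least $\mathbb E|\mathcal H|\log2-o(n)$.

*Step 4: Conclusion.* Lemma 7 gives $\mathbb E\operatorname{Var}(\Xi|\Pi)\ge\mathbb E|\mathcal H|-o(n)$. Since $B_T$ is uniform given $(X,A,\Omega)$, we have $\mathbb E\Xi^2=\mathbb E|\mathcal H|$. Hence $\mathbb E\big[(\mathbb E[\Xi|\Pi])^2\big]=o(n)$, and so $\mathbb E[\varphi(G)\Xi]=o(\sqrt n)$.

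The same uniformity gives
$$\mathbb E\Big(\sum_{i\in T\cap\mathcal I}Z_i-\Xi\Big)^2=\mathbb E|(T\cap\mathcal I)\setminus\mathcal H|=o(n).$$
Thus $\mathbb E[\varphi(G)\sum_{i\in T\cap\mathcal I}Z_i]=o(\sqrt n)$. The lemma now follows from Bayes' rule:
$$\mathbb E[\mathbb 1(i\in T)Z_i\mid X,A,B,Y]=\frac{\eta Z_i}{1+\tau Z_i}=\frac{\eta(Z_i-\tau)}{1-\tau^2}.\qquad∎$$

### D. Common randomness rate

So far this section has used only the nominal channel. We now bring in the uncertainty.

**Lemma 9.** *Assume (H), and let $c>0$. Suppose the total variation bound in (H) holds uniformly over all channels BSC($q$) with $p-c/\sqrt n\le q\le p$. Then the lower limit of the common randomness rates is at least $h_p/2$.*

*Proof.* In the next display we write the conditioning on $J$ explicitly. By (5) and claim 1 of Lemma 6,
$$\begin{aligned}H(J)&\ge H(Y|X)-H(Y|X,J)\\&\ge nh_p-H(Y|A,J)-I(A;B|X,J)-o(n)\\&\ge(n-k)h_p-o(n).\end{aligned}$$
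It remains to show that every limit point $\kappa$ of $k/n$ is at most $1/2$.

Put $\sigma_n=\sqrt{n(1-\tau^2)}$ and
$$S_n=\frac{\sum_{i\le m}(Z_i-\tau)}{\sigma_n},\qquad S_n'=\frac{\sum_{i\in\mathcal I}(Z_i-\tau)}{\sigma_n},\qquad D_n=\frac{\langle X,Y\rangle-n(1-2p_n)}{\sigma_n}.$$
Pass to a subsequence on which $k/n\to\kappa$ and $(S_n,S_n',D_n)$ converges in law to $(S,S',D)$ under the nominal channel. Both $S$ and $D$ are standard normal.

The set $\mathcal I$ is independent of $Z$, and $S_n$ and $S_n'$ have bounded fourth moments. Hence
$$\mathbb ES'^2=\mathbb E[S'S]=\kappa.$$
The difference $D_n-S_n$ is a function of $G$. Applying Lemma 8 to bounded continuous functions of it gives $\mathbb E[S'|D-S]=0$. Therefore
$$\mathbb E[S'D]=\mathbb E[S'S]=\kappa.$$

For $0\le t\le c$, take $q=p-t\sqrt{p(1-p)/n}$. The likelihood ratio of the whole system, relative to the nominal channel, is
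$$\prod_{i\le m}\Big(1+\frac{t(Z_i-\tau)}{\sigma_n}\Big)=\exp\big(tS_n-t^2/2+o_P(1)\big),$$
and its second moment is bounded. The limiting law of $D_n$ does not depend on $t$. Thus, for bounded continuous $\varphi$,
$$\mathbb E\big[\varphi(D)e^{tS-t^2/2}\big]=\mathbb E\varphi(D).$$
Differentiating at $t=0$ gives $\mathbb E[S|D]=0$.

Thus $S$ and $D$ are orthonormal, and Bessel's inequality gives
$$\kappa=\mathbb ES'^2\ge(\mathbb E[S'S])^2+(\mathbb E[S'D])^2=2\kappa^2.$$
Hence $\kappa\le1/2$. ∎

**Theorem 2.** *Let $0<p<1/2$, let the nominal channel be BSC($p$), and let the target be DSBS($p$). In both the constant and the oblivious model, $(1,R_o,\rho_1,\rho_2)$ is achievable if and only if*
$$R_o\ge\tfrac12h(p).$$

*Proof.* Lemma 3 gives achievability in both models. For the converse, it suffices to treat the constant model. For each $\delta=1/r$, take the tolerance $\epsilon$ supplied by the definition. Then choose a code so long that its error is at most $1/r$ and $\mathcal W_\epsilon$ contains BSC($q$) for all $q\in[p-1/\sqrt n,p]$. Apply Lemma 9 to this sequence of codes as $r\to\infty$. ∎

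*Remark.* The scale $n^{-1/2}$ in Lemma 9 is sharp. If $|q-p|=o(n^{-1/2})$, the divergence between the two $n$-fold noise laws vanishes, and uncoded transmission succeeds.

## VII. Example

We compare the models for the target DSBS($p$), the nominal channel BSC($p$), and $\lambda=1$.

Here $C=I(X;Y)$, so (2a) and the chain $X-U-Y$ force $I(X;U)=I(X;Y)$. Hence $X-Y-U$ is also a Markov chain, and $P_{X|U=u}=Q_{X|Y=y}$ whenever $(u,y)$ has positive probability. The two laws $Q_{X|Y=y}$ are distinct, so $Y$ is a function of $U$. Condition (2b) then reduces to $R_o\ge h(p)$, and $U=Y$ attains it.

The least rates of common randomness are as follows. The last column uses $p=0.4$, the target considered in [1].

| Channel model | Least $R_o$ | Bits per action |
|---|---|---|
| Exactly known | $0$ | $0$ |
| Constant or oblivious deviations | $h(p)/2$ | $0.485$ |
| Informed deviations | $h(p)$ | $0.971$ |

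The gap between the first two rows persists near the matched point. For every $\gamma>0$ there is a $\beta>0$ with the following property. If the target is DSBS($p'$) with $|p'-p|\le\beta$, and $\lambda\le1+\beta$, then the constant model around BSC($p$) requires $R_o\ge h(p)/2-\gamma$. Otherwise, the selection in the proof of Theorem 2 would produce codes that contradict Lemma 9, which allows $p_n\to p$. In contrast, an exactly known BSC($p$) needs no common randomness whenever $p\le p'\le1/2$ and $\lambda\ge1$, since Node $Y$ can add local noise to an uncoded transmission.

We have not determined the constant or oblivious region for general targets and channels.
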